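\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimality of the $\sqrt n$ Interior Point Bound for LMI Analytic Centers using a Resisting Newton Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic center of a linear matrix inequality (LMI) is usually computed by an interior point method, and a small log-determinant gap certifies a small Euclidean distance to it. For an LMI of order $n$ whose feasible matrices are at most $\kappa$ times the initial one, this certificate is obtained after solving $O(\sqrt n\log(n\kappa))$ Newton systems. However, the lower bounds available for this count concern particular algorithms or particular neighborhoods of a central path. In this work we prove that the count is optimal among all deterministic methods that access the LMI by solving linear systems, whatever their barrier, scaling or step length. With $m$ variables and $n^4\le\kappa\le e^{\sqrt n}$, locating the analytic center to constant relative Euclidean accuracy takes $\Theta(\min\{m,\sqrt n\log\kappa\})$ systems. Deciding the feasibility of an LMI with margin $\gamma\ge e^{-\sqrt n}$ takes $\Theta(\min\{m,\sqrt n\log(1/\gamma)\})$ systems, and the same holds for linear programs with constant margin. The proof builds an LMI that shows the method only one of its obstructions per system. Finally, we give an explicit linear program on which every method that treats its constraints symmetrically needs $\frac18\sqrt n\log(1/\epsilon)$ Newton systems to reach accuracy $\epsilon$.
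\end{abstract}

\section{Introduction}\label{sec:intro}
Many problems in control, estimation and statistics ask for the matrix of largest determinant that satisfies a linear matrix inequality (LMI) \cite{BEFB,VBW}. After a congruence that maps a known strictly feasible matrix to the identity, this \textit{maxdet} problem reads:
\begin{equation}\label{eq:maxdet}
\max_{y\in\R^m}\ \log\det X\quad\text{s.t.}\quad X=I+\A y\succeq0,\qquad \A y=\sum_{i=1}^m y_iF_i,
\end{equation}
where the $F_i$ are linearly independent elements of the space $\Sy^n$ of real symmetric matrices of order $n$. The optimal matrix $X_*$ is the analytic center of the LMI. Applications often depend on the entries of $X_*$ and not only on its determinant. With this motivation, Roig-Solvas and Sznaier \cite[Theorem 4.3]{RS} showed that a feasible $X_f$ with $\log\det X_*-\log\det X_f\le\epsilon$ satisfies:
\begin{equation}\label{eq:RS}
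\frac{\|X_f-X_*\|_F}{\|X_f\|_2}\le\frac{\sqrt[3]{1-e^{-\epsilon}}}{1-\sqrt[3]{1-e^{-\epsilon}}},
\end{equation}
and proposed this inequality as a stopping rule for interior point methods.

This leaves the question of how soon any method can stop with a small Euclidean error. Suppose that all feasible matrices satisfy $X\preceq\kappa I$. The path-following theory of Renegar \cite{Ren} and of Nesterov and Nemirovskii \cite{NN} reaches a constant gap in $O(\sqrt n\log(n\kappa))$ Newton steps, after which convergence is quadratic. Solvers usually need far fewer steps, which suggests that a better choice of directions, scalings or step lengths might remove the factor $\sqrt n$. The exponent has been lowered to $1/3$ for problems defined by M-matrices \cite{Vla}. Weighted barriers replace $n$ by the number of variables \cite{LS,SZ}, and recent work lowers the cost of the $\sqrt n$ steps by sharing computations among them \cite{Fast}.

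The existing lower bounds do not exclude a general improvement. Todd and Ye \cite{TY} proved that a family of long-step primal-dual methods can take $\Omega(n^{1/3})$ iterations. Nesterov and Todd \cite{NT} showed that the central path is nearly optimal for primal-dual methods restricted to short steps. Redundant Klee--Minty cubes force $\sqrt n$ iterations, up to logarithms, on methods that track the central path \cite{DNT}, and tropical constructions rule out strongly polynomial bounds for methods confined to wide neighborhoods of it \cite{ABGJ,AGV}. Each of these results restricts the directions or the region that the method may use.

In this work we assume only that the method is deterministic and learns about $\A$ by solving linear systems. We show that, for $n^4\le\kappa\le e^{\sqrt n}$, the number of systems needed in the worst case to find any matrix $X$ with $\|X-X_*\|_F\le\frac12\|X\|_2$ is:
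\begin{equation}\label{eq:main}
\Theta\big(\min\{m,\ \sqrt n\,\log\kappa\}\big).
\end{equation}
Thus, up to a constant factor, nothing improves on the better of two elementary strategies: reading the matrices $F_i$ one by one, and following the central path with short steps. We obtain matching bounds for LMI feasibility and for linear programming as well. To our knowledge, these are the first lower bounds of order $\sqrt n$ for these problems that hold for all deterministic methods based on Newton systems.

The result plays for interior point methods the role that Nemirovsky's bound \cite{Nem} plays for conjugate gradients, and we borrow from that theory the idea of building the data in reaction to the method. It counts linear systems and is not a lower bound on running time. It does not cover randomized methods, which can do better when $m\ll n$: for linear programs, the method of \cite{LS} uses about $\sqrt m$ systems, some with random right-hand sides.

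In Section \ref{sec:deriv} we define the model and reduce the lower bound to a game. In Section \ref{sec:forms} we prove the facts on quadratic forms needed to win it, and in Section \ref{sec:final} we prove \eqref{eq:main}. Section \ref{sec:LP} treats linear programming and gives an explicit example, and Section \ref{sec:concl} discusses what remains open.

\section{Bound Derivation}\label{sec:deriv}
We write $\ip XS=\Tr(XS)$ and denote by $\A^*$ the adjoint of $\A$. We begin with the operation that is counted.

\begin{definition}\label{def:system}
A \emph{system} is a square linear equation in an unknown vector $w$ of any finite dimension:
\begin{equation}\label{eq:system}
(K+L\A M+N\A^*R)\,w=q,
\end{equation}
where the linear maps $K,L,M,N,R$ make the coefficient matrix nonsingular for every injective $\A:\R^m\to\Sy^n$. A \emph{deterministic method} chooses each system as a function of the solutions of the previous ones, receives its exact solution, and has no other access to $\A$. All other computations are free.
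\end{definition}

For instance, let $\mathcal H$ be any linear map on $\Sy^n$ with $\ip X{\mathcal HX}>0$ for $X\ne0$. Then:
\begin{equation}\label{eq:newton}
\Delta X=\A\,\Delta y,\qquad \mathcal H\,\Delta X+\Delta S=C,\qquad \A^*\Delta S=c
\end{equation}
is a system in $w=(\Delta y,\Delta X,\Delta S)$. It includes the Newton step for \eqref{eq:maxdet}, the Nesterov--Todd and HKM primal-dual directions, and the projection onto the range of $\A$ in any Euclidean norm. Evaluations of $\A y$ and $\A^*S$ are systems too. Line searches are free, and each corrector of a predictor-corrector method counts as one system. A method that uses individual entries of $\A^*\mathcal H\A$ or exact leverage scores must obtain them through further systems.

It is convenient to study first a decision problem. We say that an injective map $\A$ is:
\begin{equation}\label{eq:margin}
\begin{aligned}
&\gamma\text{\emph{-feasible}}&&\text{if some $y$ satisfies}\quad \A y\succeq\gamma I,\quad \Tr(\A y)=n,\\
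&\gamma\text{\emph{-infeasible}}&&\text{if some $S$ satisfies}\quad S\succeq\gamma I,\quad \Tr S=n,\quad \A^*S=0.
\end{aligned}
\end{equation}
For $\gamma>0$ the two cases exclude each other. A method \emph{decides feasibility with margin $\gamma$} if it identifies the case whenever one of them holds.

\subsection{The lower bound as a game}
Fix integers $d,T$ and a number $\Phi\ge1$. A builder and an opponent play for $T$ rounds, starting from $Y_0=I\in\Sy^d$. In round $j$ the opponent names a subspace $\V_j\subset\Sy^d$ of dimension at most $T+3$ and a bilinear form $\omega_j$ on $\Sy^d$. The builder answers with $D_j,P_j\in\Sy^d$ such that:
\begin{equation}\label{eq:move}
D_j\perp\V_j,\qquad P_j\perp\V_j,\qquad \omega_j(D_j,P_j)=0,
\end{equation}
and we set $X_j=Y_{j-1}+D_j$ and $Y_j=X_j+P_j$. The builder wins the $(d,T,\Phi)$ game if $Y_T\succeq0$ and there is a matrix $\Sigma$ with:
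\begin{equation}\label{eq:win}
\Sigma\succeq0,\qquad \Tr\Sigma\le\Phi,\qquad \ip\Sigma{X_j}=-1\quad(j=1,\dots,T).
\end{equation}
Informally, $D_j$ creates a negative eigenvalue and $P_j$ repairs it. Conditions \eqref{eq:move} will keep the repair invisible to the first $j$ systems. The next system may find it, but only combined with a new defect $D_{j+1}$.

\begin{lemma}\label{lem:reduction}
Let $n\ge4$, $d=\lfloor n/2\rfloor$ and $2T+1\le m\le n^2/8$. If the builder has a winning strategy in the $(d,T,\Phi)$ game, then no deterministic method decides feasibility with margin $\gamma\le1/(4\Phi)$ using at most $T$ systems. If the strategy uses only diagonal matrices and $m<n/2$, the same holds when the $F_i$ are known to be diagonal.
\end{lemma}
\begin{proof}
We regard matrices of order $d$ as leading blocks of matrices of order $n$, padded with zeros. The bound on $m$ allows us to choose an injective $\A_0$ whose values are traceless and supported on the trailing block of order $n-d$. In the diagonal case we take these values diagonal. We scale $\A_0$ so that $\|\A_0y\|_2\le\|y\|_2/\sqrt m$, and we put $\delta=1/(2\Phi)$ and $P_0=(1+\delta)I_n$.

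We may assume that the method poses exactly $T$ systems. We answer the $j$th one with its solution $w_j$ for the map:
\begin{equation}\label{eq:update}
\A_jy=\A_{j-1}y+(u_j^Ty)\,C_j,\qquad C_j=P_{j-1}+D_j.
\end{equation}
Here $y_j=Mw_j$ and $S_j=Rw_j$, with the $M$ and $R$ of the $j$th system, and $u_j$ is a unit vector orthogonal to $u_i$ and $y_i$ for all $i<j$. Since $m\ge2T+1$, such vectors exist for $j\le T+1$. The traceless part of the trailing block of $\A_jy$ is $\A_0y$, so all these maps are injective.

To choose $D_j$, let $\mathbf K=K+L\A_{j-1}M+N\A_{j-1}^*R$. Whatever the choice, $w_j$ satisfies $\mathbf Kw_j=q-(u_j^Ty_j)LC_j-\ip{C_j}{S_j}Nu_j$, and therefore:
\begin{equation}\label{eq:span}
S_j\in\operatorname{span}\{R\mathbf K^{-1}q,\ R\mathbf K^{-1}Nu_j,\ R\mathbf K^{-1}LP_{j-1},\ R\mathbf K^{-1}LD_j\}.
\end{equation}
The first three matrices do not depend on $D_j$. Let $\V_j$ be spanned by their leading blocks and those of $I,S_1,\dots,S_{j-1}$, so that $\dim\V_j\le j+3$. Let $\omega_j(D,P)=\ip{R\mathbf K^{-1}LD}P$, and take $D_j,P_j$ from the builder's strategy. By \eqref{eq:move} and \eqref{eq:span}, both matrices are traceless, $D_j$ is orthogonal to $S_1,\dots,S_{j-1}$, and $P_j$ is orthogonal to $S_1,\dots,S_j$.

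It follows that $\A_jy_i=\A_{j-1}y_i$ and $\A_j^*S_i=\A_{j-1}^*S_i$ for $i<j$, so the update \eqref{eq:update} preserves all earlier answers. For the same reason, all $T$ answers are correct for both of the injective maps:
\begin{equation}
\A^-y=\A_Ty,\qquad \A^+y=\A_Ty+(u_{T+1}^Ty)\,P_T.
\end{equation}
The method thus gives the same output on both, and it remains to compute their margins.

For $y=u_1+\dots+u_{T+1}$ we have $\|y\|_2\le\sqrt m$ and:
\begin{equation}
\A^+y=\delta I+\diag(Y_T,I)+\A_0y\succeq\delta I,\qquad \Tr(\A^+y)=(1+\delta)n.
\end{equation}
Hence $\A^+$ is feasible with margin $\delta/(1+\delta)\ge1/(4\Phi)$.

The range of $\A^-$ is contained in the span of the range of $\A_0$ and the matrices $C_1+\dots+C_j=\delta I+\diag(X_j,I)$, $j\le T$. The matrix $S=I+\sigma\Sigma$ is orthogonal to the range of $\A_0$, and by \eqref{eq:win}:
\begin{equation}
\ip S{\delta I+\diag(X_j,I)}=(1+\delta)n-\sigma(1-\delta\Tr\Sigma)\qquad\text{for all }j.
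\end{equation}
This vanishes for a value $0<\sigma\le3n$, because $\delta\Tr\Sigma\le1/2$ and $\delta\le1/2$. Then $S\succeq I$ and $\Tr S\le4n\Phi$, so $\A^-$ is infeasible with margin $1/(4\Phi)$.
\end{proof}

\section{Planes Hidden from Quadratic Forms}\label{sec:forms}
The builder needs to make a large change on a plane and to hide it from $\V_j$ with a small change elsewhere. The next lemma makes this possible. Subspaces on which given forms are multiples of the identity appear in quantum error correction \cite{KLV}, and low-rank solutions of linear matrix equations are studied in \cite{Bar}. What we need in addition is the bound on the norm of $B$.

\begin{lemma}\label{lem:plane}
Let $\V\subset\Sy^r$ be a subspace that contains $I$ and has dimension at most $k<r/2$. There are orthonormal vectors $x_1,x_2$ and a matrix $B$ with $0\preceq B\preceq I/(r-2k)$ such that:
\begin{equation}\label{eq:plane}
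x_1^TSx_2=0,\qquad x_1^TSx_1=x_2^TSx_2=\ip SB\qquad\text{for all }S\in\V.
\end{equation}
\end{lemma}
\begin{proof}
Consider the triples $(x_1,x_2,B)$ in which $0\preceq B\preceq I/(r-2k)$ and $x_1,x_2$ are unit vectors with $x_1^TSx_2=0$ for all $S\in\V$. They form a compact set, which is nonempty because $k<r$. As $I\in\V$, the two vectors are orthogonal. Let $\Pi$ be the orthogonal projection onto $\V$, and choose a triple that minimizes:
\begin{equation}
\|E_1\|_F^2+\|E_2\|_F^2,\qquad E_i=\Pi(x_ix_i^T-B).
\end{equation}
Let $H$ be the orthogonal complement of $\{Sx_i:S\in\V,\ i=1,2\}$, and let $B'$ be the projector onto $H$ divided by $\dim H$. Since $\dim H\ge r-2k$, the matrix $B'$ is an admissible value of $B$.

For a unit vector $h\in H$ and $0\le t\le1$, replacing one $x_i$ by $\sqrt{1-t}\,x_i+\sqrt t\,h$ gives another admissible triple. It changes $E_i$ into $E_i+t\,\Pi(hh^T-x_ix_i^T)$, because the cross term is orthogonal to $\V$. Minimality at $t=0$ gives $\ip{E_i}{hh^T-x_ix_i^T}\ge0$, and averaging over an orthonormal basis of $H$ yields:
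\begin{equation}
\ip{E_i}{B'-x_ix_i^T}\ge0,\qquad i=1,2.
\end{equation}
Minimality along the segment from $B$ to $B'$ gives $\ip{E_1+E_2}{B-B'}\ge0$. The sum of these three inequalities is $-\|E_1\|_F^2-\|E_2\|_F^2\ge0$. Hence $E_1=E_2=0$, which is \eqref{eq:plane}.
\end{proof}

We can now describe one move of the builder from the identity matrix.

\begin{lemma}\label{lem:step}
Let $\V$ and $k$ be as in Lemma \ref{lem:plane} and let $\omega$ be a bilinear form on $\Sy^r$. Suppose that $a\ge4$, $0<\theta\le1/8$ and $r-2k\ge2a/\theta$. There are $D,P\perp\V$ with $\omega(D,P)=0$, and unit vectors $f,g$ with $f^Tg\ne0$, such that $X=I+D$ and $Y=X+P$ satisfy:
\begin{gather}
Y\succeq0,\qquad \ker Y=\R g,\qquad g^TXg\le-a/2,\label{eq:step1}\\
\|v\|_2^2\le v^TXv\le\frac{v^TYv}{1-\theta}\qquad\text{for all }v\perp f.\label{eq:step2}
\end{gather}
\end{lemma}
\begin{proof}
Take $x_1,x_2,B$ from Lemma \ref{lem:plane}. By \eqref{eq:plane}, the matrix $Q=x_1x_1^T+x_2x_2^T-2B$ is orthogonal to $\V$, and so is every traceless symmetric matrix supported on the plane of $x_1,x_2$. The latter matrices form a two-dimensional space, so a nonzero one among them satisfies $\omega(Z,Q)=0$. After scaling, $Z=ee^T-ff^T$ for an orthonormal basis $e,f$ of the plane. We set $D=aZ$ and $P=\rho Q$ with $0\le\rho\le a$, so that:
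\begin{equation}\label{eq:Yrho}
Y=I-2\rho B+(a+\rho)ee^T-(a-\rho)ff^T,\qquad 0\preceq2\rho B\preceq\theta I.
\end{equation}
For $v\perp f$ we have $v^TXv=\|v\|_2^2+a(e^Tv)^2$ and $v^TYv\ge v^TXv-\theta\|v\|_2^2$, which proves \eqref{eq:step2}.

The matrix \eqref{eq:Yrho} is indefinite at $\rho=0$ and positive definite at $\rho=a$. We choose $\rho$ so that its least eigenvalue is zero. By \eqref{eq:step2} its kernel is a line, spanned by a unit vector $g$. From $f^TYf\ge0$ we get $a-\rho\le1$, and then $0=g^TYg\ge1-\theta-(f^Tg)^2$. Thus $(f^Tg)^2\ge1-\theta$ and $(e^Tg)^2\le\theta$, so $g^TXg\le1-a(1-2\theta)\le-a/2$.
\end{proof}

\section{Final Bound}\label{sec:final}
We return to the game and apply Lemma \ref{lem:step} in each round, after rescaling the current matrix to the identity. The trace of the certificate $\Sigma$ then grows at the rate $1/a+\theta$. Since $\theta$ is of order $a/n$, the best choice is $a$ of order $\sqrt n$.

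\begin{lemma}\label{lem:game}
If $n\ge1024$ and $T\le n/16$, the builder has a winning strategy in the $(\lfloor n/2\rfloor,T,e^{9T/\sqrt n})$ game.
\end{lemma}
\begin{proof}
Let $d=\lfloor n/2\rfloor$, $a=\sqrt n/2$ and $\theta=4/\sqrt n$. We maintain a factorization $Y_j=G_jG_j^T$ in which $G_j$ has $d-j$ independent columns, starting from $G_0=I$. In round $j$ write $G=G_{j-1}$ and apply Lemma \ref{lem:step} with:
\begin{equation}
r=d-j+1,\qquad \V=G^T\V_jG+\R I,\qquad \omega(D,P)=\omega_j(GDG^T,GPG^T).
\end{equation}
We may take $k=T+4$, and $r-2k\ge n/2-3T-8\ge n/4=2a/\theta$ as required. The builder plays $D_j=GDG^T$ and $P_j=GPG^T$, which satisfy \eqref{eq:move}. By \eqref{eq:step1} we can write $Y=\Gamma\Gamma^T$, where $\Gamma$ has $r-1$ independent columns, and we set $G_j=G\Gamma$. In particular $Y_T\succeq0$.

Let $\lambda=(1+2/a)/(1-\theta)$. By backward induction from $\Sigma_{T+1}=0$ we construct matrices $\Sigma_j\succeq0$ with:
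\begin{equation}\label{eq:induction}
\ip{\Sigma_j}{X_i}=-1\quad(j\le i\le T),\qquad 1+\ip{\Sigma_j}{Y_{j-1}}\le\lambda^{T+1-j}.
\end{equation}
Suppose that $\Sigma_{j+1}$ is given and put $\phi=\ip{\Sigma_{j+1}}{Y_j}$. Let $G,X,Y,f,g$ be the objects of round $j$. Each $X_i$ with $i>j$ has the form $G_j(\cdot)G_j^T$, so $X_i=G\tilde X_iG^T$ with $\tilde X_ig=0$.

Write $G^T\Sigma_{j+1}G$ as a sum of matrices $vv^T$, and add to each $v$ the multiple of $g$ that makes it orthogonal to $f$. Call the new sum $\Sigma'$. Since $Y$ and the $\tilde X_i$ annihilate $g$, we still have $\ip{\Sigma'}Y=\phi$ and $\ip{\Sigma'}{\tilde X_i}=-1$. By \eqref{eq:step2}:
\begin{equation}
0\le\Tr\Sigma'\le\ip{\Sigma'}X\le\frac\phi{1-\theta}.
\end{equation}
Put $s=(1+\ip{\Sigma'}X)/(-g^TXg)>0$. As $G$ has independent columns, there is $\Sigma_j\succeq0$ with $G^T\Sigma_jG=\Sigma'+s\,gg^T$. This matrix satisfies the equalities in \eqref{eq:induction}, and by \eqref{eq:step1}:
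\begin{equation}
1+\ip{\Sigma_j}{Y_{j-1}}=1+\Tr\Sigma'+s\le\Big(1+\frac2a\Big)\Big(1+\frac\phi{1-\theta}\Big)\le\lambda(1+\phi).
\end{equation}
This completes the induction. Finally $2/a=\theta\le1/8$, so $\log\lambda\le2\theta/(1-\theta^2)\le9/\sqrt n$, and $\Sigma=\Sigma_1$ satisfies \eqref{eq:win}.
\end{proof}

For the matching upper bounds we use two classical facts \cite{NN}, \cite[Sections 4.1--4.2]{Nes}. Let $\psi$ be the log-determinant barrier of an LMI of order $\nu$ with a bounded feasible set.
\begin{itemize}
\item[(a)] Starting from the minimizer of $t_0c^Ty+\psi(y)$, $t_0>0$, the short-step method finds a feasible point whose cost $c^Ty$ is within $\eta$ of the minimum in $O(\sqrt\nu\log(2+\nu/(t_0\eta)))$ Newton steps.
\item[(b)] Starting from a strictly feasible $y_0$, path following and then Newton's method minimize $\psi$ within $\epsilon\le1/8$ in $O(\sqrt\nu\log(2+\nu\zeta)+\log\log(1/\epsilon))$ Newton steps. Here $\zeta$ is the norm of $\nabla\psi(y_0)$ in the dual local norm at the minimizer.
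\end{itemize}

\begin{theorem}\label{thm:feas}
Let $n\ge1024$, $1\le m\le n^2/8$ and $0<\gamma\le1/8$. Every deterministic method that decides feasibility with margin $\gamma$ uses, on some instance, at least
\begin{equation}\label{eq:lower}
\min\Big\{\frac{\sqrt n}9\log\frac1{4\gamma},\ \frac n{16},\ \frac{m-1}2\Big\}
\end{equation}
systems. For $\gamma\ge e^{-\sqrt n}$, the optimal number of systems is $\Theta(\min\{m,\sqrt n\log(1/\gamma)\})$.
\end{theorem}
\begin{proof}
Let $T$ be the integer part of \eqref{eq:lower}. Lemmas \ref{lem:reduction} and \ref{lem:game} show that $T$ systems do not suffice. This proves \eqref{eq:lower} and the lower half of the last statement.

For the upper half, $m$ evaluations determine $\A$. Alternatively, one projection tests whether $I$ is in the range of $\A$, in which case $\A$ is feasible. If it is not, put $s(y)=1-\Tr(\A y)/n$ and consider:
\begin{equation}\label{eq:phase1}
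\min_y\ s(y)\quad\text{s.t.}\quad \diag\big(\A y+s(y)I,\ (1+s(y))I\big)\succeq0.
\end{equation}
This LMI has order $2n$. Its first block $U(y)$ is an injective affine function of $y$ with constant trace $n$, so the feasible set is bounded. Moreover $\nabla\psi(0)=-\frac n2\nabla s$, so $y=0$ is the central point for $t_0=n/2$.

If $y$ certifies $\gamma$-feasibility, then $(1+\gamma)y$ is feasible for \eqref{eq:phase1} with cost $-\gamma$. If $S$ certifies $\gamma$-infeasibility, then every feasible point has $n\,s(y)=\ip S{U(y)}\ge\gamma n$. Fact (a) with $\eta=\gamma$ separates these cases in $O(\sqrt n\log(1/\gamma))$ Newton steps, each of the form \eqref{eq:newton}.
\end{proof}

The second half of this proof also transfers the lower bound to semidefinite programming. The cost vector of \eqref{eq:phase1} is found with one system, and its initial point is exactly central, with duality gap $4$. Up to that one system, estimating the optimal value of \eqref{eq:phase1} with an error below $\gamma$ therefore takes at least \eqref{eq:lower} systems. We can now derive the bound announced in \eqref{eq:main}.

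\begin{theorem}\label{thm:center}
Let $n>1024$, $1\le m\le n^2/9$ and $n^4\le\kappa\le e^{\sqrt n}$. Consider the problems \eqref{eq:maxdet} in which every feasible matrix satisfies $X\preceq\kappa I$. The worst-case number of systems that the best deterministic method needs to output a matrix $X$, feasible or not, with:
\begin{equation}\label{eq:target}
\|X-X_*\|_F\le\tfrac12\|X\|_2
\end{equation}
is $\Theta(\min\{m,\sqrt n\log\kappa\})$. The same holds for finding a feasible matrix with log-determinant gap at most $1/27$.
\end{theorem}
\begin{proof}
By \eqref{eq:RS}, a gap of at most $1/27$ implies \eqref{eq:target}. It thus suffices to prove the upper bound for the gap and the lower bound for \eqref{eq:target}. The upper bound follows from $m$ evaluations or from fact (b). Indeed $\zeta\le\sqrt n\,\kappa$, since $|\Tr(\A h)|\le\|X_*\|_F\|X_*^{-1/2}(\A h)X_*^{-1/2}\|_F$.

For the lower bound let $\gamma=8n^3/\kappa$, and let $\mathcal B:\R^m\to\Sy^{n-1}$ be $\gamma$-feasible or $\gamma$-infeasible. Define:
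\begin{equation}\label{eq:augment}
\A y=\diag\Big(\mathcal By,\ -\frac2\kappa\Tr(\mathcal By)\Big).
\end{equation}
This is the composition of $\mathcal B$ with a known injective map, so every system for $\A$ is a system for $\mathcal B$. Feasible points of \eqref{eq:maxdet} satisfy $-n\le\Tr(\mathcal By)\le\kappa/2$. Their first block has trace at most $\kappa$ and their last entry is at most $2$, so $X\preceq\kappa I$.

If $\mathcal B$ is $\gamma$-feasible, some $y$ has $\mathcal By\succ0$ and $\Tr(\mathcal By)=\kappa/2$. It gives a feasible $X_f$ with $\|X_f\|_2\ge\kappa/(2n)$. The optimality condition $\Tr(X_*^{-1}X_f)\le n$ \cite[Lemma 2.1]{RS} implies $X_f\preceq nX_*$, so $\|X_*\|_2\ge\kappa/(2n^2)$. If $\mathcal B$ is $\gamma$-infeasible with certificate $S$, every feasible point has $\gamma\Tr(I+\mathcal By)\le\ip S{I+\mathcal By}=n-1$. Hence $\|X_*\|_2\le n/\gamma=\kappa/(8n^2)$.

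Condition \eqref{eq:target} implies $\frac23\|X_*\|_2\le\|X\|_2\le2\|X_*\|_2$. Thus $\|X\|_2$ is at least $\kappa/(3n^2)$ in the first case and at most $\kappa/(4n^2)$ in the second, and the method decides the feasibility of $\mathcal B$. Since $1/(4\gamma)=\kappa/(32n^3)\ge\kappa^{1/8}$ and $\log\kappa\le\sqrt n$, the result follows from \eqref{eq:lower}.
\end{proof}

\section{Application to Linear Programming}\label{sec:LP}
When the $F_i$ are diagonal, the LMI is a system of $n$ linear inequalities. The builder must then work with coordinates instead of arbitrary planes. We identify diagonal matrices with vectors and write $\mathbf e_i$ for the coordinate vectors. The substitute for Lemma \ref{lem:plane} is a form of the reweighting lemma of Cohen et al.\ \cite{CLMMPS}, which we prove for completeness.

\begin{lemma}\label{lem:coord}
Let $J$ be a finite set, $\V\subset\R^J$ a subspace of dimension at most $k$, and $\alpha>0$. There are a set $J'\subset J$ with $|J'|\ge|J|-k/\alpha$ and vectors $b_i\in\R^J$, $i\in J'$, such that $\mathbf e_i-b_i\perp\V$ and:
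\begin{equation}\label{eq:coord}
\|b_i\|_\infty\le\alpha,\qquad \|b_i\|_2^2\le\alpha,\qquad \sum_{i\in J'}(z^Tb_i)^2\le\|z\|_2^2\quad\text{for all }z.
\end{equation}
\end{lemma}
\begin{proof}
Let the columns of $V$ span $\V$ and let $v_i^T$ be its rows. For $\eta>0$, maximize $\alpha\sum_i\log w_i-\log\det\Omega$ over $w\in(0,1]^J$, where $\Omega=\eta I+V^TWV$ and $W=\diag(w)$. The maximum is attained, since the objective tends to $-\infty$ when some $w_i\to0$.

The matrix $\Pi=W^{1/2}V\Omega^{-1}V^TW^{1/2}$ satisfies $0\preceq\Pi\preceq I$ and $\Tr\Pi\le k$. Optimality gives $\Pi_{ii}\le\alpha$, with equality if $w_i<1$. Hence $J'=\{i:w_i=1\}$ has the stated size, and the vectors $b_i=W^{1/2}\Pi\mathbf e_i$ satisfy \eqref{eq:coord}. For $i\in J'$ we have $V^T(\mathbf e_i-b_i)=\eta\Omega^{-1}v_i$, whose squared norm is at most $\eta\,v_i^T\Omega^{-1}v_i\le\eta\alpha$. We conclude by letting $\eta\to0$ along a sequence on which $J'$ is constant and the $b_i$ converge.
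\end{proof}

\begin{theorem}\label{thm:LP}
Let $n\ge2^{14}$ and $1\le m<n/2$, and let the $F_i$ be known to be diagonal. Every deterministic method that decides feasibility with margin $1/100$ uses at least $\min\{\sqrt n/16,(m-1)/2\}$ systems on some instance. The optimal number is $\Theta(\min\{m,\sqrt n\})$.
\end{theorem}
\begin{proof}
The upper bound is contained in Theorem \ref{thm:feas}. Let $d=\lfloor n/2\rfloor$, $a=\sqrt n/16\ge8$, $\alpha=1/(8a)$ and $T\le a$. By Lemma \ref{lem:reduction} it suffices to win the $(d,T,e^3)$ game with diagonal matrices.

The builder keeps a vector $z$, initially zero, and a set $J$ of active coordinates, initially all of them. Two active coordinates are selected in each round. A coordinate becomes inactive once it has been selected or $|z(i)|>1/4$, and it is never modified afterwards. We maintain, after round $j$:
\begin{equation}\label{eq:invariant}
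Y_j\ge0,\qquad Y_j(i)=1+z(i)\quad(i\in J),\qquad \|z\|_2^2\le ja\le n/256.
\end{equation}

In round $j$, apply Lemma \ref{lem:coord} to the diagonals of $\V_j$ restricted to $J$, and extend the $b_i$ by zeros. By \eqref{eq:invariant}, at most $2T+n/16$ coordinates are inactive. Also $(T+3)/\alpha\le16a^2=n/16$, so $|J'|\ge d-2T-n/8\ge n/4+1$. By \eqref{eq:coord} we can select two distinct $i_1,i_2\in J'$ with $(z^Tb_{i_t})^2\le\|z\|_2^2/(|J'|-1)\le1/64$.

For $c\in\R^2$ let $\ell(c)=\sum_tc_t(\mathbf e_{i_t}-b_{i_t})$, which is orthogonal to $\V_j$. Choose $c\ne0$ with $\omega_j(\ell(c),\ell(1,1))=0$. After scaling and relabeling, $c_1=-1$ and $|c_2|\le1$. The builder plays $D_j=a\,\ell(c)$ and $P_j=\rho\,\ell(1,1)$ for some $0\le\rho\le a$. With $\tilde c=(\rho-a,\rho+ac_2)$ this gives:
\begin{equation}
Y_j=Y_{j-1}-\xi+\tilde c_1\mathbf e_{i_1}+\tilde c_2\mathbf e_{i_2},\qquad \xi=\tilde c_1b_{i_1}+\tilde c_2b_{i_2}.
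\end{equation}
Since $\|\tilde c\|_1\le2a$, we have $\|\xi\|_\infty\le1/4$, $\|\xi\|_2^2\le a/2$ and $|z^T\xi|\le a/4$. Replacing $z$ by $z-\xi$ therefore increases $\|z\|_2^2$ by at most $a$. For every $\rho\in[0,a]$, the entries of $Y_{j-1}-\xi$ on the current set $J$ lie in $[1/2,3/2]$.

The smaller of $Y_j(i_1)$ and $Y_j(i_2)$ is negative at $\rho=0$ and positive at $\rho=a$. Choose $\rho$ to make it zero, and call the corresponding coordinate $g_j$. This restores \eqref{eq:invariant}. From $Y_j(i_1)\ge0$ we get $\rho\ge a-3/2$, and so:
\begin{equation}
X_j(g_j)=-P_j(g_j)\le-\rho(1-2\alpha)\le-a/2.
\end{equation}

For $i<j$ we have $X_j(g_i)=0$, since $g_i$ is inactive. For $i>j$ we have $X_j(g_i)\in[1/2,3/2]$, since $g_i$ is active and not selected in round $j$. The equations $\ip\Sigma{X_j}=-1$ for $\Sigma=\sum_is_i\mathbf e_{g_i}$ are thus triangular, and back substitution gives $0<s_j\le\frac3a(1+\sum_{i>j}s_i)$. Hence $1+\Tr\Sigma\le(1+3/a)^T\le e^3$.
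\end{proof}

The reduction \eqref{eq:augment} preserves diagonal matrices. With $\kappa=n^4$, it shows that reaching \eqref{eq:target} for the analytic center of a polytope also takes $\Omega(\min\{m,\sqrt n\})$ systems.

The instances above depend on the method. For the classical methods a single instance suffices, and it recovers the logarithmic factor. Let $n\ge8$ and $m=\lfloor n/4\rfloor$, and define in $\R^n$:
\begin{equation}
Z_j=\mathbf e_{2j-1}-\mathbf e_{2j},\qquad Q_j=\mathbf e_{2j-1}+\mathbf e_{2j}-\mu_j\sum_{l>2j}\mathbf e_l,\qquad \mu_j=\frac2{n-2j}.
\end{equation}
Let $A$ have the columns $F_1=Z_1$ and $F_j=Q_{j-1}+Z_j$ for $2\le j\le m$, and consider:
\begin{equation}\label{eq:LP}
\max_y\ y_1\quad\text{s.t.}\quad \mathbf 1+Ay\ge0.
\end{equation}
The columns are mutually orthogonal and have zero sum, so the feasible set is bounded and $y=0$ is its analytic center.

Suppose that a method solves the systems $A^TH_jA\,h_j=A^Tc_j+t_j\mathbf e_1$, with $H_j$ diagonal and positive and $t_j\in\R$, and keeps its iterates in the span of the directions $h_j$. We call it \emph{symmetric} if two constraints receive equal entries in $H_j$ and in $c_j$ whenever they have had equal entries in $H_i$, $c_i$ and $Ah_i$ for all $i<j$. Barrier, affine scaling, potential reduction and primal-dual predictor-corrector methods are symmetric when started from $y=0$ with equal multipliers. Indeed, they compute $H_j$ and $c_j$ by applying one formula to every constraint, whatever their step lengths.

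\begin{theorem}\label{thm:explicit}
After $j$ systems, $1\le j<m$, every feasible iterate of a symmetric method on \eqref{eq:LP} is at least $e^{-8j/\sqrt n}$ below the optimal value.
\end{theorem}
\begin{proof}
We first show by induction that $h_j$ is supported on the first $j$ variables. If this holds for the earlier directions, symmetry makes $H_j$ and $c_j$ constant on the constraints $l>2j-2$. Let $h$ solve the $j$th system restricted to the first $j$ variables. On those constraints, $c_j-H_jAh$ is a constant plus a multiple of $Z_j$. Every $F_i$ with $i>j$ is supported there, has zero sum and is orthogonal to $Z_j$. Hence $h$ satisfies the remaining equations too, and $h_j=h$.

Next we solve \eqref{eq:LP} with $y_i=0$ for $i>j$. Its constraints become $|y_i|\le\beta_i+y_{i+1}$ for $i\le j$, where $\beta_1=1$ and $\beta_{i+1}=\beta_i-\mu_iy_{i+1}$. Define:
\begin{equation}\label{eq:fraction}
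v_j=1,\qquad v_i=1+\frac{v_{i+1}}{1+\mu_iv_{i+1}}\quad(i<j).
\end{equation}
Backward induction gives $y_i\le v_i\beta_i$, and equality for all $i$ is feasible. The restricted optimal value is therefore $v_1$. Since $2/n\le\mu_i\le4/n$ and $1+n/(\sqrt n+2)\le\sqrt n$, we have $v_i\le\sqrt n$ and $\mu_iv_{i+1}\le4/\sqrt n$.

Allowing one more variable gives a sequence $v_i'$ with the same bounds and with $v'_j-v_j=1/(1+\mu_j)$. By \eqref{eq:fraction}, for $i<j$:
\begin{equation}
v_i'-v_i=\frac{v'_{i+1}-v_{i+1}}{(1+\mu_iv'_{i+1})(1+\mu_iv_{i+1})}.
\end{equation}
Thus $v_1'-v_1\ge(1+4/\sqrt n)^{-2j}\ge e^{-8j/\sqrt n}$, and the optimal value of \eqref{eq:LP} is at least $v_1'$.
\end{proof}

Accuracy $\epsilon$ on \eqref{eq:LP} therefore takes at least $\min\{m,\frac18\sqrt n\log(1/\epsilon)\}$ systems, which raises the exponent $1/3$ of \cite{TY} to $1/2$. For example, with $n=10^6$ constraints and $\epsilon=10^{-8}$, a symmetric method working in exact arithmetic must solve more than $2300$ Newton systems.

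\section{Future Work and Conclusions}\label{sec:concl}
In this work we have determined, up to a constant factor, how many linear systems a deterministic method must solve to approximate an LMI analytic center in Euclidean distance, and to decide the feasibility of an LMI. Unless the number of variables is so small that reading the data is cheaper, short-step path following is optimal. In particular, stopping it with the rule \eqref{eq:RS} reaches constant Euclidean accuracy as early, in the worst case and up to a constant factor, as any other method in the model. A general improvement of the exponent $1/2$ must use randomization or information about the data beyond the solutions of its linear systems.

Two questions remain. The first is whether randomized methods also need about $\sqrt n$ systems when $m$ is at least of order $n$. Our construction chooses the data after seeing each system and does not answer this. The second is whether the factor $\log(1/\gamma)$ is necessary in linear programming for every deterministic method. We have proved that it is necessary for LMIs, and that the corresponding factor $\log(1/\epsilon)$ is necessary for symmetric methods on linear programs.

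\end{document}
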